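# How Many Irrelevant Predictors Can the LAD-Lasso Discard? Sharp and Nonmonotone Thresholds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

The LAD-lasso takes its penalty weights from the unpenalized least absolute deviation (LAD) estimate. Its tuning rule was justified for a fixed number $p$ of predictors, but it can be used whenever $p<n$. In this article we ask when it still selects the true model. We assume Gaussian predictors with a well-conditioned covariance matrix, a fixed set of nonzero coefficients, and $p/n\to\delta\in[0,1)$. The errors have median 0 and a bounded density $f$ that is continuous and positive at 0; they need no moments. We find an explicit exponent $\nu$ such that the oracle property holds if $\nu<0$, whereas $n^{\nu+o_p(1)}$ irrelevant predictors are selected if $\nu>0$. For independent predictors and $p=o(n)$, the threshold is $p=n^{f(0)+o(1)}$, so it depends on the units of the response. If $f$ is also differentiable at 0, then the exponent *falls* as $\delta$ leaves 0. For a range of error scales, the LAD-lasso is therefore consistent, inconsistent, consistent again, and finally inconsistent as irrelevant predictors are added.

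KEY WORDS: False selection; LAD-lasso; Oracle property; Phase transition.

## 1. INTRODUCTION

Regression data often combine heavy-tailed responses with a long list of candidate predictors. The LAD-lasso of Wang, Li, and Jiang (2007) is a standard tool for such data. It first computes the unpenalized *least absolute deviation* (LAD) estimate $\tilde\beta$, which we call the pilot. It then minimizes the sum of absolute residuals plus $\log(n)\sum_j|b_j|/|\tilde\beta_j|$. Like the adaptive lasso of Zou (2006), it has the oracle property when $p$ is fixed. Much of its appeal is that nothing is left to tune. Because the procedure can be run for any $p<n$, it is natural to ask how many irrelevant predictors it can discard.

Penalized LAD and quantile regression have since been studied extensively in high dimensions. Gao and Huang (2010), Belloni and Chernozhukov (2011), and Wang (2013) analyzed the $\ell_1$ penalty. Fan, Fan, and Barut (2014) and Tan, Wang, and Zhou (2022) proved oracle properties for procedures that reweight a penalized pilot. Ciuperca (2019) retained an unpenalized pilot and let $p$ grow as a small power of $n$. These results give sufficient conditions, with the penalty adjusted to the dimension. They do not locate the point at which the original rule fails.

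Sharp selection thresholds and error exponents are known for several least squares procedures (Wainwright 2009; Ji and Jin 2012). For robust regression with $p$ proportional to $n$, the estimation error is known exactly (El Karoui, Bean, Bickel, Lim, and Yu 2013; Donoho and Montanari 2016; Thrampoulidis, Abbasi, and Hassibi 2018; Bellec and Koriyama 2023). Bellec, Shen, and Zhang (2022) obtained coordinatewise normality for differentiable losses with strongly convex penalties. The LAD-lasso, however, consists of two dependent nonsmooth fits, and its false selections arise from their joint extremes. To our knowledge, its threshold has not been found before.

In this article we find that threshold for well-conditioned Gaussian designs with a fixed true model and $p/n\to\delta\in[0,1)$. We also find the polynomial order of the number of false selections beyond the threshold. No moment condition is placed on the errors.

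One would expect a single critical dimension, above which the procedure fails. This turns out to be false. For independent predictors and any admissible error density that is differentiable at 0, there are error scales at which adding irrelevant predictors *restores* consistency. The added predictors weaken the correlation between the pilot and the LAD score, and at first this effect outweighs the loss of precision in the pilot.

Section 2 presents the results and a tuning rule that is free of the units of the response. Section 3 evaluates the formulas numerically, and Section 4 discusses what remains open. All proofs are in the Appendixes.

## 2. SELECTION WITH MANY PREDICTORS

### 2.1 The Estimator and Its Constants

We observe

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^p$, $\beta_j\ne0$ for $j\le p_0$, and $\beta_j=0$ for $j>p_0$. Write $\beta_a=(\beta_1,\dots,\beta_{p_0})'$. The pilot $\tilde\beta$ minimizes $\sum_i|y_i-x_i'b|$, and the LAD-lasso estimator $\hat\beta$ is any minimizer of

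$$\sum_{i=1}^n|y_i-x_i'b|+n\sum_{j=1}^p\hat\lambda_j|b_j|,\qquad \hat\lambda_j=\frac{\log n}{n|\tilde\beta_j|}.\tag{2}$$

The number of false selections is $N=\#\{j>p_0:\hat\beta_j\neq0\}$. We use three assumptions.

*Assumption A.* The errors are iid with median 0. Their density $f$ is bounded, and it is continuous and positive at 0.

*Assumption B.* The $x_i$ are iid $\mathrm N(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda$.

*Assumption C.* Both $p_0$ and $\beta_a$ are fixed, $p\to\infty$, and $p/n\to\delta\in[0,1)$.

Under these assumptions the pilot is almost surely unique and has no zero coordinate.

Let $\epsilon$ have density $f$, let $G$ be an independent standard normal variable, and put $\psi_\tau(w)=\max\{-\tau,\min(w,\tau)\}$. For $0<\delta<1$, let $r,\tau>0$ solve

$$P(|W|\le\tau)=\delta,\qquad \mathrm E\,\psi_\tau(W)^2=\delta r^2,\qquad\text{where }W=\epsilon+rG.\tag{3}$$

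This is the LAD case of the system of El Karoui et al. (2013). Define

$$A=\frac r{\sqrt\delta},\qquad B=\frac{\mathrm E\{\operatorname{sgn}(\epsilon)\psi_\tau(W)\}}{\delta},\qquad K(\delta)=A+B.\tag{4}$$

For $\delta=0$, set $A=B=1/\{2f(0)\}$, so that $K(0)=1/f(0)$. Finally, let

$$v_j=\Sigma_{jj}(\Sigma^{-1})_{jj},\qquad K_j=A\sqrt{v_j}+B,\qquad \mu_n(\gamma)=\sum_{j>p_0}n^{-\gamma/K_j}.$$

Here $v_j\ge1$ is the variance inflation factor of the $j$th predictor.

### 2.2 Theoretical Properties

Put $s_i=\operatorname{sgn}(\epsilon_i)$, and define the pilot error and the score by

$$\xi=\sqrt n(\tilde\beta-\beta),\qquad \zeta=n^{-1/2}\sum_{i=1}^ns_ix_i .$$

For $j>p_0$, the score $\sqrt n|\zeta_j|$ exceeds the penalty weight $n\hat\lambda_j$ exactly when $|\xi_j\zeta_j|>\log n$. We therefore study

$$M(\gamma)=\#\{j>p_0:|\xi_j\zeta_j|>\gamma\log n\}.$$

We write "whp" for "with probability tending to 1."

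**Lemma 1** (Pilot and score). Under Assumptions A–C, system (3) has a unique solution if $\delta>0$. For all $\delta\in[0,1)$, we have $0<B\le A$ and

$$\xi'\Sigma\xi/p\to_pA^2,\qquad \xi'\zeta/p\to_pB .$$

Appendix A contains the proof. For $\delta>0$, solvability and the first limit are known from the work cited in Section 1. We include their proof because the same argument yields the second limit.

**Lemma 2** (Large products). Under Assumptions A–C, there is a constant $C$ such that $\max_j(|\xi_j|+|\zeta_j|)\le C\sqrt{\log n}$ whp. For fixed $\gamma,\eta>0$, we have $M(\gamma)\le n^\eta\mu_n(\gamma)$ whp. If $\mu_n(\gamma)\ge n^\eta$ for large $n$, then also $M(\gamma)\ge n^{-\eta}\mu_n(\gamma)$ whp.

This is proved in Appendix B. Each predictor that enters the model changes the scores of all the others. The next lemma shows that this feedback has only a bounded effect on the count.

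**Lemma 3** (Selected model). Under Assumptions A–C, $\|\hat\beta-\beta\|\to_p0$. For every $\eta\in(0,1)$, there is a constant $C_\eta$ such that, whp,

$$C_\eta^{-1}M(1+\eta)\le N\le C_\eta M(1-\eta).$$

See Appendix C for the proof. Together, the three lemmas give the main result.

**Theorem 1** (Sharp threshold). Let Assumptions A–C hold, and suppose that $\log\mu_n(1)/\log n\to\nu$. Then all relevant predictors are selected whp, and the following statements hold.

(a) If $\nu<0$, then $P(N=0)\to1$ and $2f(0)\sqrt n\,\Sigma_0^{1/2}(\hat\beta_a-\beta_a)\to_d\mathrm N(0,I)$, where $\Sigma_0$ is the leading $p_0\times p_0$ block of $\Sigma$.

(b) If $\nu>0$, then $\log N/\log n\to_p\nu$. In particular, $P(N=0)\to0$.

When $\Sigma=I$ and $\log p/\log n\to\alpha$, the exponent is

$$\nu=\alpha-f(0)\quad\text{if }\delta=0,\qquad\qquad \nu=1-1/K(\delta)\quad\text{if }\delta>0.\tag{5}$$

At the first of these thresholds we can describe the critical window.

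**Theorem 2** (Poisson limit). Let Assumptions A–C hold with $\Sigma=I$, and let $f$ be differentiable at 0 with $f(0)<1$. If

$$\frac{p}{n^{f(0)}\sqrt{\pi f(0)\log n}}\to m\in(0,\infty),$$

then $N$ converges in distribution to a Poisson variable with mean $m$. The probability of selecting the true model tends to $e^{-m}$.

Both theorems are proved in Appendix D. We next examine how $K$ varies with $\delta$. Say that the LAD-lasso *succeeds* if it selects the true model whp, and that it *fails* if it overfits whp.

**Theorem 3** (Nonmonotonicity). Let Assumptions A–C hold with $\Sigma=I$.

(a) As $\delta\to1$, $K(\delta)\to\infty$. If $f$ is differentiable at 0, then, as $\delta\to0$,

$$K(\delta)=\frac1{f(0)}\left\{1-\sqrt{\frac{\delta}{2\pi}}+o(\sqrt\delta)\right\}.\tag{6}$$

(b) Let $f$ be differentiable at 0, and replace the errors by $\sigma\epsilon_i$. For every $\sigma$ in some nonempty open interval, there are $\alpha\in(0,1)$ and $0<\delta_1<\delta_2<\delta_3<1$ such that the LAD-lasso succeeds for $p\sim n^\alpha$, fails for $p\sim\delta_1n$, succeeds for $p\sim\delta_2n$, and fails for $p\sim\delta_3n$.

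(c) For any $\alpha,\delta\in(0,1)$, there is a density satisfying Assumption A under which the LAD-lasso fails for $p\sim n^\alpha$ but succeeds for $p\sim\delta n$.

Appendix E gives the proof. The effect is not confined to the scales in part (b). Whenever $f$ is differentiable at 0 and $f(0)<1$, (5) and (6) give $\delta_1<\delta_2$ such that the larger problem has fewer false selections, by a power of $n$.

The dip in (6) comes from the discontinuity of the sign function. By (3), the pilot behaves as if its errors were $\epsilon+rG$, with $r$ of order $\sqrt\delta$. This perturbation reverses a fraction of about $\sqrt{\delta/(2\pi)}$ of the signs, which lowers $B$ by an amount of order $\sqrt\delta$. Meanwhile $A$ changes only by $o(\sqrt\delta)$.

### 2.3 Tuning Parameter Selection

Multiplying the response by $\sigma$ multiplies $A$, $B$, and $K$ by $\sigma$. By (5), a change of units can thus turn success into failure. For independent standardized predictors, the inequality $K\le2A$ suggests a remedy.

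**Corollary.** Let Assumptions A–C hold with $\Sigma=I$. In (2), replace $\log n$ by $\hat\gamma\log n$, where

$$\hat\gamma=3\sqrt n\operatorname*{median}_{1\le j\le p}|\tilde\beta_j|.$$

The resulting estimator is equivariant under rescaling of the response, and the conclusions of Theorem 1(a) hold for every $\delta\in[0,1)$.

The proof is at the end of Appendix D. The rule requires no estimate of the error density.

## 3. NUMERICAL RESULTS

For standard normal errors, (3) can be solved explicitly. Let $\Phi$ be the normal distribution function, $z=\Phi^{-1}\{(1+\delta)/2\}$, and $m_2=\mathrm E\psi_z(G)^2$. Then

$$r^2=\frac{m_2}{\delta-m_2},\qquad B=\frac{\sqrt{1+r^2}}{\delta}\,\mathrm E\big[\psi_z(G)\{2\Phi(G/r)-1\}\big].$$

Table 1 lists these constants, together with the exponents for $\mathrm N(0,\sigma^2)$ errors and $\Sigma=I$.

*Table 1. Constants and exponents for normal errors*

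| $\delta$ | $0+$ | .1 | .2 | .3 | .4 | .5 |
|---|---|---|---|---|---|---|
| $A$ | 1.253 | 1.315 | 1.387 | 1.475 | 1.584 | 1.723 |
| $B$ | 1.253 | 1.014 | .948 | .906 | .876 | .853 |
| $K$ | 2.507 | 2.329 | 2.335 | 2.381 | 2.459 | 2.576 |
| $\nu$ at $\sigma=1$ | .601 | .571 | .572 | .580 | .593 | .612 |
| $\nu$ at $\sigma=.41$ | .027 | −.047 | −.045 | −.024 | .008 | .053 |

The last row changes sign twice. For normal errors the differences between exponents are small, so one should not expect to see the reversal in total counts at ordinary sample sizes. Theorem 3(c) shows that the differences can be large for other error laws.

The proof of Theorem 2 suggests approximating the mean of $N$ by $(p-p_0)P\{\chi_1^2>2f(0)\log n\}$. Table 2 compares this value with the averages reported by Wang et al. (2007, tables 1–3) for $n=200$ and $p-p_0=4$. Because $p$ is small there, the comparison is only illustrative. It does reproduce the large improvement that they observed when the error scale was halved.

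*Table 2. Mean number of false selections*

| Errors | $\sigma=1$, formula | $\sigma=1$, reported | $\sigma=.5$, formula | $\sigma=.5$, reported |
|---|---|---|---|---|
| Double exponential | .085 | .078 | .005 | .008 |
| $t_5$ | .180 | .144 | .018 | .013 |
| $t_3$ | .194 | .150 | .021 | .016 |

## 4. CONCLUDING REMARKS

Under our assumptions, false selections by the LAD-lasso are governed by the product of the pilot error and the score. A less precise pilot can give better selection if it is also less correlated with the score. The accuracy of a pilot is therefore an incomplete guide to the quality of its weights.

Our proofs rely on Gaussian predictors and a fixed true model. They leave the case $\nu=0$ undecided outside the setting of Theorem 2. It would be useful to know whether the same constants apply to non-Gaussian designs.

## APPENDIX A: PROOF OF LEMMA 1

Throughout the Appendixes, $C$ denotes constants free of $n$, $\ell=\sqrt{\log n}$, and $F$ is the distribution function of the errors. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable. Let $X$ be the design matrix, $\boldsymbol\epsilon=(\epsilon_i)$, and $\mathbf s=(s_i)$. Then $\zeta\sim\mathrm N(0,\Sigma)$ and $\|X\|=O_p(\sqrt n)$.

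The vector $\tilde u=\tilde\beta-\beta$ minimizes

$$L(u)=\|\boldsymbol\epsilon-Xu\|_1-\|\boldsymbol\epsilon\|_1=-\sqrt n\,\zeta'u+R(u),\qquad R(u)=\sum_i\phi_i(x_i'u),$$

where $\phi_i(t)=|\epsilon_i-t|-|\epsilon_i|+s_it$. Each $\phi_i$ is convex and 2-Lipschitz, and $0\le\phi_i(t)\le2(|t|-|\epsilon_i|)_+$. Its mean $2\int_0^t\{F(z)-1/2\}\,dz$ is at most $Ct^2$ and is asymptotic to $f(0)t^2$ as $t\to0$. Hence

$$\mathrm ER(u)=nf(0)\,u'\Sigma u\,\{1+o(1)\}\qquad\text{as }\|u\|\to0.\tag{A.1}$$

We use symmetrization and contraction (Ledoux and Talagrand 1991, thm. 4.12) in the following form. If $h_i(t)=h(t,\epsilon_i)$ vanishes at $t=0$ and has Lipschitz constant $k_i=k(\epsilon_i)$, then, for bounded $\mathcal U$,

$$\mathrm E\sup_{u\in\mathcal U}\Big|\sum_i\{h_i(x_i'u)-\mathrm Eh_i(x_i'u)\}\Big|\le4\,\mathrm E\sup_{u\in\mathcal U}\Big|\sum_ik_ix_i'u\Big|.\tag{A.2}$$

The random signs are absorbed by the symmetry of $x_i$.

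Replacing $X$ by $X\Sigma^{-1/2}$ turns $(\xi,\zeta)$ into $(\Sigma^{1/2}\xi,\Sigma^{-1/2}\zeta)$. For the rest of this Appendix we may therefore take $\Sigma=I$.

**The case $\delta=0$.** Put $\rho=\sqrt{p/n}/f(0)$, and take all suprema over $\|u\|\le\rho$. Fix $\eta\in(0,1)$. Write $R=R_1+R_2$, where $R_1$ contains the terms with $|\epsilon_i|\le\eta$. By (A.2),

$$\mathrm E\sup|R_1-\mathrm ER_1|\le C\rho\sqrt{np\eta}\le Cp\sqrt\eta .$$

Because $2(|t|-\eta)_+\le(t^2-\eta^4)_+/\eta$, we have

$$0\le\eta R_2(u)\le\|Xu\|^2-\sum_i\min\{(x_i'u)^2,\eta^4\}.$$

Center both terms on the right. Use the standard bound $\mathrm E\|X'X-nI\|\le C\sqrt{np}$ for the first and (A.2) for the second. This gives

$$\eta\,\mathrm E\sup R_2\le C\rho^2\sqrt{np}+C\eta^2\rho\sqrt{np}+n\mathrm E(\rho^2G^2-\eta^4)_+\le C\eta^2p+o(p).$$

Since $\eta$ is arbitrary, $\sup|R-\mathrm ER|=o_p(p)$.

Let $u^*=\zeta/\{2f(0)\sqrt n\}$, so that $\|u^*\|/\rho\to_p1/2$. By (A.1), uniformly on the ball,

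$$L(u)-L(u^*)=nf(0)\|u-u^*\|^2+o_p(p).$$

Convexity gives $\|\tilde u-u^*\|=o_p(\sqrt{p/n})$, and both limits follow.

**The case $\delta>0$.** For each $r>0$, the first equation in (3) determines $\tau$ as a continuous function of $r$. We have $\tau\ge\delta/(2\|f\|_\infty)$ and $\mathrm E\psi_\tau(W)^2\ge(1-\delta)\tau^2$. Thus $\mathrm E\psi_\tau(W)^2/r^2\to\infty$ as $r\to0$. As $r\to\infty$, this ratio tends to

$$\mathrm E\psi_z(G)^2<\mathrm E\{G\psi_z(G)\}=\delta,\qquad z=\Phi^{-1}\{(1+\delta)/2\}.\tag{A.3}$$

Hence (3) has a solution. Fix one, and put $s=\operatorname{sgn}(\epsilon)$, $D=\psi_\tau(W)/\tau$, and $m_0=\mathrm E\{\epsilon(D-s)\}$. The last expectation is finite, because $D=s$ when $|\epsilon|>\tau+r|G|$. By (3) and Gaussian integration by parts,

$$\tau\|D\|_{L^2}=r\sqrt\delta,\qquad \mathrm E(GD)=r\delta/\tau=\sqrt\delta\,\|D\|_{L^2}.\tag{A.4}$$

We use the Gaussian min–max theorem (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2014, thm. II.1 and eq. 21). Let $\Gamma\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$, and $h\in\mathbb R^n$ have independent standard normal entries. For compact sets $\mathcal U,\mathcal Y$ and a continuous function $\Psi$, put

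$$V=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{y'\Gamma u+\Psi(u,y)\},\qquad V^*=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{\|u\|h'y+\|y\|g'u+\Psi(u,y)\}.$$

Then $P(V<x)\le2P(V^*\le x)$. If both sets are convex and $\Psi$ is convex–concave, then also $P(V>x)\le2P(V^*\ge x)$.

Apply this conditionally on $\boldsymbol\epsilon$, with $\Gamma=-X$ and $y=d+t\mathbf s$ for $d\in[-1,1]^n$. For a compact set $\mathcal I$ of radii, the two values, divided by $n$, are

$$V(\mathcal I,t)=\frac1n\min_{\|u\|\in\mathcal I}\{L(u)-t\,\mathbf s'Xu\},$$

$$V^*(\mathcal I,t)=\frac1n\min_{\rho\in\mathcal I}\max_{d}\Big[\boldsymbol\epsilon'(d-\mathbf s)+\rho\big\{h'(d+t\mathbf s)-\|g\|\,\|d+t\mathbf s\|\big\}\Big].$$

*An upper bound.* Let $w=\boldsymbol\epsilon+rh$ and $d_i^*=\psi_\tau(w_i)/\tau$. By (A.4), $r\|g\|=\tau\|d^*\|+o_p(\sqrt n)$. Uniformly in $d$, the Cauchy–Schwarz inequality then gives

$$w'd-r\|g\|\|d\|\le(w-\tau d^*)'d+o_p(n)\le(w-\tau d^*)'d^*+o_p(n).$$

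Subtract $\boldsymbol\epsilon'\mathbf s$ and divide by $n$. The right side tends to $m_0+r\mathrm E(GD)-\tau\mathrm ED^2=m_0$. The convex half of the theorem yields

$$L(\tilde u)/n\le V([0,r],0)\le m_0+o_p(1).\tag{A.5}$$

*A lower bound.* Let $\bar D=\chi(\epsilon,G)\in[-1,1]$ satisfy $\mathrm E|\epsilon(\bar D-s)|<\infty$. Insert $d_i=\chi(\epsilon_i,h_i)$ in $V^*$ and use the law of large numbers. The first half of the theorem gives

$$V(\mathcal I,t)\ge\min_{\rho\in\mathcal I}\Big[\mathrm E\{\epsilon(\bar D-s)\}+\rho\big\{\mathrm E(G\bar D)-\sqrt\delta\,\|\bar D+ts\|_{L^2}\big\}\Big]-o_p(1).\tag{A.6}$$

*The norm.* Take $t=0$ and $\bar D=D+a\Delta$, where $\Delta=sI(|W|\le\tau/2)$ and $|a|\le1/2$. On the support of $\Delta$, we have $G-\tau D/r=-\epsilon/r$. By (A.4), the bracket in (A.6) therefore equals

$$m_0+a(1-\rho/r)\,\mathrm E|\epsilon\Delta|+O(a^2),$$

uniformly for bounded $\rho$. Fix $\eta\in(0,r)$. Choosing a small $a$ of the appropriate sign shows that $V([0,r-\eta],0)$ and $V(\{r+\eta\},0)$ both exceed $m_0$ by a fixed amount whp.

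With (A.5), the first bound excludes $\|\tilde u\|\le r-\eta$. If $\|\tilde u\|\ge r+\eta$, join $\tilde u$ to a minimizer of $L$ over $\|u\|\le r$. The segment crosses the sphere of radius $r+\eta$ at a point where $L/n\le m_0+o_p(1)$, which the second bound excludes. Thus $\|\tilde u\|\to_pr$. This proves the first limit. It also proves uniqueness, because the solution of (3) was arbitrary.

*The inner product.* Use (A.6) with $\bar D=D$ and $\mathcal I=[r-\eta,r+\eta]$, combine it with (A.5), and let $\eta\to0$. For each fixed $t$,

$$t\,\mathbf s'X\tilde u/n\le r\sqrt\delta\,(\|D+ts\|_{L^2}-\|D\|_{L^2})+o_p(1)=t\tau\mathrm E(sD)+O(t^2)+o_p(1).$$

Letting $t\to0$ from both sides gives $\xi'\zeta/n=\mathbf s'X\tilde u/n\to_p\tau\mathrm E(sD)=\delta B$.

Finally, $B>0$ because $e\mapsto\mathrm E\psi_\tau(e+rG)$ is odd and strictly increasing. The two limits and the Cauchy–Schwarz inequality give $B\le A$. ∎

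## APPENDIX B: PROOF OF LEMMA 2

We apply the rotation argument of El Karoui et al. (2013) to a pair of vectors. Let $U=\Sigma^{1/2}\xi$ and $T=\Sigma^{-1/2}\zeta\sim\mathrm N(0,I)$. The law of $(U,T)$ is unchanged when one orthogonal matrix is applied to both vectors. Given $T$, $U'T$, and $\|U\|$, the component of $U$ orthogonal to $T$ thus has a uniformly distributed direction.

Represent that direction by projecting an independent $T^*\sim\mathrm N(0,I)$ onto $T^\perp$. By Lemma 1, we may then assume that

$$U=B_nT+B_n^*T^*,\qquad B_n\to_pB,\qquad B_n^*\to_p\sqrt{A^2-B^2}.$$

Set $\xi^*=\Sigma^{-1/2}(BT+\sqrt{A^2-B^2}\,T^*)$. The Gaussian maximal inequality proves the first assertion of the lemma and gives

$$\max_j|\xi_j\zeta_j-\xi_j^*\zeta_j|=o_p(\log n).\tag{B.1}$$

The pair $(\xi^*,\zeta)$ is Gaussian, with covariance matrices $A^2\Sigma^{-1}$ and $\Sigma$ and cross-covariance $BI$. Standardize $\xi_j^*$ and $\zeta_j$, and let $Y_j$ and $\bar Y_j$ be their normalized sum and difference. These are independent standard normal variables, and

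$$\xi_j^*\zeta_j=\tfrac12K_jY_j^2-\tfrac12\bar K_j\bar Y_j^2,\qquad \bar K_j=A\sqrt{v_j}-B\in[0,K_j].\tag{B.2}$$

If $\bar K_j=0$, take $\bar Y_j$ to be any independent standard normal variable. Since $K_j\ge A$,

$$|\log\mu_n(\gamma')-\log\mu_n(\gamma)|\le|\gamma'-\gamma|(\log n)/A.\tag{B.3}$$

By (B.2), $P(|\xi_j^*\zeta_j|>\gamma'\log n)\le2n^{-\gamma'/K_j}$. Take $\gamma'$ slightly below $\gamma$. The upper bound follows from Markov's inequality, (B.1), and (B.3).

For the lower bound, put $\gamma'=\gamma+A\eta/2$ and $t_j=(2\gamma'\log n/K_j)^{1/2}$, and let $H=\#\{j>p_0:Y_j>t_j\}$. The $t_j$ are uniformly of order $\ell$, so

$$\mathrm EH\ge\frac{n^{-\eta/2}\mu_n(\gamma)}{C\ell}\ge\frac{n^{\eta/2}}{C\ell}.$$

The covariance matrix of $(Y_j)$ has bounded operator norm. For each $j$, there are therefore at most $C\log^4n$ indices $k$ for which $\rho_{jk}=|\operatorname{corr}(Y_j,Y_k)|$ exceeds $\log^{-2}n$. For the other pairs, the joint density is at most

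$$\frac{1}{2\pi\sqrt{1-\rho_{jk}^2}}\exp\left\{-\frac{x^2+y^2}{2(1+\rho_{jk})}\right\}.$$

Because $\rho_{jk}\ell^2\to0$ for these pairs, we obtain, uniformly,

$$P(Y_j>t_j,\,Y_k>t_k)\le\{1+o(1)\}P(Y_j>t_j)P(Y_k>t_k).$$

Hence $\operatorname{var}H\le C(\log^4n)\mathrm EH+o\{(\mathrm EH)^2\}$, and $H/\mathrm EH\to_p1$.

Among the indices counted in $H$, the number with $\bar Y_j^2>\ell$ has mean $o(\mathrm EH)$. For all the others, $\xi_j^*\zeta_j\ge\gamma'\log n-C\ell$. By (B.1), $M(\gamma)\ge\mathrm EH/2\ge n^{-\eta}\mu_n(\gamma)$ whp. ∎

## APPENDIX C: PROOF OF LEMMA 3

We first expand the score uniformly over sparse vectors. Bounds of this type go back to Belloni and Chernozhukov (2011). Call $d\in[-1,1]^n$ a *sign vector at $u$* if $d_i=\operatorname{sgn}(\epsilon_i-x_i'u)$ whenever $\epsilon_i\ne x_i'u$. Put $\kappa(u)=2\mathrm Ef(x_1'u)$.

**Lemma C.1.** Fix $c\in(0,1)$. Whp, the bound

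$$\big\|\{n^{-1/2}X'd-\zeta+\kappa(u)\sqrt n\,\Sigma u\}_J\big\|\le n^{-c/3}\sqrt{|J|}\tag{C.1}$$

holds simultaneously for all index sets $J$ with $|J|\le2n^{1-c}$, all $u$ supported on $J$ with $\|u\|\le n^{-c}$, and all sign vectors $d$ at $u$.

*Proof.* Gaussian integration by parts gives $\kappa(u)\Sigma u=\mathrm E[x_1\{2F(x_1'u)-1\}]$. This function of $u$ is Lipschitz with constant $2\Lambda\|f\|_\infty$.

For $|J|=k\ge1$, let $u_0$ range over an $n^{-3}$-net of the ball of radius $n^{-c}$ in $\mathbb R^J$. Let $v$ range over a $1/2$-net of the unit sphere in $\mathbb R^J$. For large $n$, there are at most $p^k(3n^3)^k5^k\le n^{5k}$ triples $(J,u_0,v)$.

Whp, $\max_i\|x_i\|\le n$. On this event, if $\|u-u_0\|\le n^{-3}$, then $v'x_i(d_i-s_i)\le H_i$, where

$$H_i=v'x_i\{\operatorname{sgn}(\epsilon_i-x_i'u_0)-s_i\}+2|v'x_i|\,I(|\epsilon_i-x_i'u_0|\le n^{-2}).$$

The $H_i$ are iid with mean $-\kappa(u_0)v'\Sigma u_0+O(n^{-2})$. Moreover, $|H_i|\le4|v'x_i|$ and $P(H_i\ne0\mid x_i)\le C(|x_i'u_0|+n^{-2})$. Therefore $\mathrm E|H_i|^q\le q!\,C^qn^{-c}$ for all integers $q\ge2$.

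By Bernstein's inequality, $\sum_i(H_i-\mathrm EH_i)\le C(\sqrt{n^{1-c}t}+t)$ with probability at least $1-e^{-t}$. Take $t=6k\log n$ and use a union bound over all triples and all $k$. The norm of a vector in $\mathbb R^J$ is at most twice its largest inner product with the points $v$. Hence, whp, the left side of (C.1) is at most $Cn^{-c/2}\sqrt k\log n$ for all $k\le2n^{1-c}$. ∎

We turn to Lemma 3. Put $\hat u=\hat\beta-\beta$, $\theta=\sqrt n\,\hat u$, and $\omega_j=\sqrt n\,\hat\lambda_j$. By Lemma 2, there is a constant $c_0>0$ such that

$$\min_{j>p_0}\omega_j\ge2c_0\ell\ \text{ whp},\qquad \max_{j\le p_0}\omega_j=o_p(1).\tag{C.2}$$

The optimality conditions for (2) provide a sign vector $d$ at $\hat u$ for which $\hat\zeta=n^{-1/2}X'd$ satisfies

$$|\hat\zeta_j|\le\omega_j\ \text{ for all }j,\qquad \hat\zeta_j=\omega_j\operatorname{sgn}(\theta_j)\ \text{ if }j>p_0\text{ and }\theta_j\neq0.\tag{C.3}$$

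*Step 1: a preliminary rate.* Let $b_j=(|\zeta_j|-c_0\ell)_+$. Gaussian tails give $\mathrm E\|b\|^2\le Cn^{1-c_0^2/(2\Lambda)}$. Compare the values of (2) at $\hat\beta$ and $\beta$, and use (C.2). For every sufficiently small $c>0$, whp,

$$n^{-1/2}R(\hat u)+c_0\ell\|\hat u\|_1\le(\|b\|+C\ell)\|\hat u\|,\qquad \|b\|+C\ell\le n^{1/2-4c}.$$

Because $R$ is convex and $R(0)=0$, the first inequality also holds at $t\hat u$ for $0<t\le1$. If $\|\hat u\|>n^{-3c}$, there is thus a vector $u$ with

$$\|u\|=n^{-3c},\qquad \|u\|_1\le\frac{n^{1/2-7c}}{c_0\ell},\qquad R(u)\le n^{1-7c}.$$

By (A.2), $\sup|R-\mathrm ER|=O_p(n^{1-7c})$ over this $\ell_1$ ball. But $\mathrm ER(u)\ge n^{1-6c}/C$ by (A.1). Therefore $\|\hat u\|\le n^{-3c}$ whp, which proves the first assertion.

*Step 2: preliminary sparsity.* If $d_i\ne s_i$, then $|\epsilon_i|\le|x_i'\hat u|$. The number of such $i$ is at most

$$\#\{i:|\epsilon_i|\le n^{-2c}\}+n^{4c}\|X\hat u\|^2=O_p(n^{1-2c}).$$

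Since $\|X\|=O_p(\sqrt n)$, it follows that $\|\hat\zeta-\zeta\|^2=O_p(n^{1-2c})$. Each falsely selected $j$ has $b_j+|\hat\zeta_j-\zeta_j|\ge c_0\ell$, so $N=O_p(n^{1-2c})$.

Let $\hat J$ consist of $1,\dots,p_0$ and the falsely selected indices, and put

$$\mathcal E=\{j>p_0:|\hat\zeta_j-\zeta_j|\ge2\eta c_0\ell\}.$$

Whp, each of these two sets has at most $n^{1-c}$ elements. Define

$$e=\hat\zeta-\zeta+\hat\kappa\Sigma\theta,\qquad \hat\kappa=\kappa(\hat u)\to_p2f(0).$$

By Lemma C.1, whp,

$$\|e_J\|\le n^{-c/3}\sqrt{|J|}\qquad\text{for all }J\supseteq\hat J\text{ with }|J|\le2n^{1-c}.\tag{C.4}$$

*Step 3: counting.* Let $N_1$ be the number of falsely selected $j$ with $|\zeta_j|>\omega_j$. Then $N_1\le\min\{N,M(1)\}$. Consider the identity

$$\hat\kappa\,\theta'\Sigma\theta=\theta'(\zeta-\hat\zeta)+\theta'e.$$

For $j>p_0$, (C.3) gives $\theta_j(\zeta_j-\hat\zeta_j)\le|\theta_j|(|\zeta_j|-\omega_j)_+$. For $j\le p_0$, we have $\zeta_j-\hat\zeta_j=O_p(1)$. Using $\max_j|\zeta_j|\le C\ell$ and (C.4), we obtain

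$$\|\theta\|^2\le C\ell^2N_1+Cn^{-2c/3}N+O_p(1).$$

Next apply (C.4) with $J=\hat J\cup\mathcal E$:

$$4\eta^2c_0^2\ell^2|\mathcal E|\le\|(\hat\zeta-\zeta)_J\|^2\le C\|\theta\|^2+2n^{-2c/3}(p_0+N+|\mathcal E|).$$

The last two displays imply that, whp,

$$|\mathcal E|\le C\eta^{-2}N_1+N/2+1/4.\tag{C.5}$$

A falsely selected index that is not counted in $M(1-\eta)$ has $|\hat\zeta_j|=\omega_j$ and $|\zeta_j|\le(1-\eta)\omega_j$, so it lies in $\mathcal E$. An index counted in $M(1+\eta)$ has $|\zeta_j|>(1+\eta)\omega_j$ and $|\hat\zeta_j|\le\omega_j$, so it too lies in $\mathcal E$. Thus

$$N\le M(1-\eta)+|\mathcal E|,\qquad M(1+\eta)\le|\mathcal E|.$$

By (C.5), there is an integer $C_\eta$ such that $N\le C_\eta M(1-\eta)+1/2$ and $M(1+\eta)\le C_\eta N+1/4$. All counts are integers, so the fractions can be dropped. ∎

## APPENDIX D: PROOFS OF THEOREMS 1 AND 2 AND THE COROLLARY

**Theorem 1.** The relevant predictors are retained because $\|\hat u\|\to_p0$. By Lemmas 2 and 3 and (B.3), for every $\eta\in(0,1)$,

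$$N\le C_\eta n^{\eta+\eta/A}\mu_n(1)\quad\text{whp}.\tag{D.1}$$

If $\nu>0$ and $\eta$ is small, the same results give $N\ge C_\eta^{-1}n^{-\eta-\eta/A}\mu_n(1)$ whp. This proves (b).

If $\nu<0$, the right side of (D.1) tends to 0 for small $\eta$, so $N=0$ whp. Then (C.2)–(C.4) give $\hat\kappa\Sigma_0\theta_a=\zeta_a+o_p(1)$, where the subscript $a$ denotes the first $p_0$ coordinates. Since $\zeta_a\sim\mathrm N(0,\Sigma_0)$, part (a) follows. ∎

**Theorem 2.** Choose $c$ in Appendix C small enough that $p\le n^{1-4c}$ for large $n$. By Lemma 1, $\|\tilde u\|\le n^{-c}$ whp. The pilot has a sign vector $d$ with $X'd=0$. Moreover, $\kappa(\tilde u)=2f(0)+O(\|\tilde u\|)$, because $f$ is bounded and differentiable at 0. Lemma C.1 with $J=\{1,\dots,p\}$ therefore gives

$$\|\xi-\zeta/\{2f(0)\}\|=O_p(n^{-c/3}\sqrt p).$$

The vector on the left is spherically symmetric, so its largest absolute coordinate is $O_p(n^{-c/3}\ell)$.

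Here $\nu=0$, and (D.1) gives $N\le n^{c/3}$ whp. Applying (C.4) to the sets $\hat J\cup\{j\}$ yields $\max_j|e_j|=O_p(n^{-c/6})$. Since $\Sigma=I$, we have $\zeta_j+e_j=\hat\zeta_j+\hat\kappa\theta_j$. By (C.3), an index $j>p_0$ is selected if and only if $|\zeta_j+e_j|>\omega_j$, that is, $|\xi_j(\zeta_j+e_j)|>\log n$. Uniformly in $j$,

$$|\xi_j(\zeta_j+e_j)|=\zeta_j^2/\{2f(0)\}+o_p(1).$$

For each fixed $t>0$, it follows that $N$ lies whp between the two counts

$$\#\{j>p_0:\zeta_j^2>2f(0)(\log n\pm t)\}.$$

The $\zeta_j$ are iid standard normal, and $P(\chi_1^2>x)\sim\sqrt{2/(\pi x)}\,e^{-x/2}$. These counts thus have Poisson limits with means $me^{\mp f(0)t}$. Now let $t\to0$. ∎

**Corollary.** Multiplying the response and the coefficients by $\sigma>0$ multiplies the whole modified criterion by $\sigma$, which proves equivariance. The vector $\xi$ is spherically symmetric, and $\|\xi\|^2/p\to_pA^2$. Changing $p_0$ coordinates does not affect the limiting median. Hence

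$$\hat\gamma\to_p\gamma=3\Phi^{-1}(3/4)A>2A\ge K(\delta).$$

The modified weights satisfy (C.2), and Appendix C uses no independence between the weights and the data. Its argument therefore gives $N\le C_\eta M\{(1-\eta)\hat\gamma\}$ whp. Fix $\gamma'\in(K(\delta),\gamma)$ and take $\eta$ small. Then $N\le C_\eta M(\gamma')$ whp. Since $\mu_n(\gamma')\le n^{1-\gamma'/K(\delta)}$, Lemma 2 gives $M(\gamma')=0$ whp. Asymptotic normality follows as in Theorem 1. ∎

## APPENDIX E: PROOF OF THEOREM 3

**Part (a).** As $\delta\to1$, $P\{\psi_\tau(W)\ne W\}\to0$. If $r\to r_0<\infty$ along a sequence, then (3) and Fatou's lemma give $r_0^2\ge\mathrm E(\epsilon+r_0G)^2>r_0^2$, a contradiction. Hence $K\ge A\to\infty$.

Now let $\delta\to0$. Because $(1-\delta)\tau^2\le\delta r^2\le\tau^2$, we have $\tau=r\sqrt\delta\{1+O(\delta)\}$. Let $Y$ be independent and uniform on $[-1,1]$. The first equation in (3) reads $\delta=2\tau\mathrm Ef(\tau Y-rG)$, so

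$$2r\,\mathrm Ef(\tau Y-rG)=\sqrt\delta\,\{1+O(\delta)\}.\tag{E.1}$$

The left side equals $2\mathrm E\Phi'\{(\tau Y-\epsilon)/r\}$. Since $\tau/r\to0$, this stays away from 0 along any sequence on which $r$ stays away from 0. Therefore $r\to0$.

Differentiability at 0, boundedness of $f$, and dominated convergence give $\mathrm Ef(\tau Y-rG)=f(0)+o(r)$. By (E.1),

$$A=\frac{1+o(\sqrt\delta)}{2f(0)},\qquad \frac\tau\delta=\frac{1+o(\sqrt\delta)}{2f(0)}.$$

The signs of $W$ and $\epsilon$ differ when $\epsilon$ lies between $0$ and $-rG$. This event has probability

$$f(0)\,r\,\mathrm E|G|+o(r)=\sqrt{\delta/(2\pi)}+o(\sqrt\delta).$$

Also, $\psi_\tau(W)=\tau\operatorname{sgn}(W)$ outside an event of probability $\delta$. Thus

$$B=\frac\tau\delta\Big\{1-2\sqrt{\delta/(2\pi)}+o(\sqrt\delta)\Big\}.$$

Adding $A$ and $B$ gives (6).

**Part (b).** By (6), there is a $\delta_2$ with $K(\delta_2)<K(0)$. The errors $\sigma\epsilon_i$ have constant $\sigma K(\delta)$. Take any $\sigma$ such that

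$$\sigma K(\delta_2)<1<\sigma K(0).$$

By part (a), $\sigma K(\delta_1)>1$ for small $\delta_1$, and $\sigma K(\delta_3)>1$ for $\delta_3$ near 1. Choose $0<\alpha<1/\{\sigma K(0)\}$. The four claims follow from (5) and Theorem 1.

**Part (c).** Suppose that $|\epsilon|\le b$ almost surely, and let $z$ be as in (A.3). Then $|W/r-G|\le b/r$, and hence $|\tau/r-z|\le b/r$. By (3),

$$\sqrt\delta=\|\psi_{\tau/r}(W/r)\|_{L^2}\le\|\psi_z(G)\|_{L^2}+2b/r.$$

Since $\|\psi_z(G)\|_{L^2}<\sqrt\delta$, we obtain $K(\delta)\le2r/\sqrt\delta\le C_\delta b$, where $C_\delta$ depends only on $\delta$. Choose $b<1/C_\delta$, and take a continuous symmetric density supported on $[-b,b]$ with $0<f(0)<\alpha$. By (5), $\nu>0$ for $p\sim n^\alpha$ and $\nu<0$ for $p\sim\delta n$. ∎
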